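\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PhiB}{\bm{\Phi}_{\cB}}
\newcommand{\PhiH}{\bm{\Phi}_{\cH}}

\title{Decoupling Sparse-plus-Smooth Inverse Problems\\ by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse-plus-smooth inverse problem explains finitely many measurements by two components, one in a Banach space with a convex penalty and one in a Hilbert space with a quadratic penalty. Jarret and Fageot showed that the first component solves a weighted single-component problem, and that the second one is unique and explicit.

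We give a simpler proof of their theorem in full generality. After one change of variables, the objective is a sum of two functions of independent arguments, so that its minimizers can be read off. The proof expands two squares and applies one midpoint inequality. It uses no representer theorem, no optimality condition and no identity between inverse operators.
\end{abstract}

\section{Introduction}

\subsection{Composite linear inverse problems}

Suppose that the data $\bm{y}\in\R^L$ are noisy measurements of a sparse foreground $s_1$, taken in a Banach space $\cB$, and of a smooth background $s_2$, taken in a Hilbert space $\cH$. The two can be estimated together by minimizing
\begin{equation}\label{eq:J}
\cJ(s_1,s_2):=\frac12\|\bm{y}-\PhiB s_1-\PhiH s_2\|_2^2+\lambda_1\cR(s_1)+\frac{\lambda_2}{2}\|s_2\|_{\cH}^2 ,
\end{equation}
where $\PhiB$ and $\PhiH$ are linear, $\cR$ is convex and $\lambda_1,\lambda_2>0$. The data term ties the unknowns together. Nevertheless, the main theorem of Jarret and Fageot \cite[Theorem~1]{JF} states that $s_1$ can be computed alone, and that all solutions share the same $s_2$, which is given by a formula.

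\subsection{From eliminating a variable to separating the variables}

The form of the solutions of composite problems in function spaces was described by Debarre, Aziznejad and Unser \cite{DAU} and by Unser and Aziznejad \cite{UA}. The reduction to a single component has several finite-dimensional precedents. For the $\ell_1$ penalty and a common measurement matrix, it was obtained by Chernozhukov, Hansen and Liao for their lava estimator \cite[Theorem~3.1]{CHL}, and by Grasmair and Naumova for multi-penalty regularization \cite[Lemma~1]{GN}. Jarret, Costa and Fageot \cite{JCF} allowed operators inside the penalties.

The arguments of \cite{JF,CHL,GN} proceed by \emph{elimination}. They freeze $s_1$, solve the resulting Tikhonov problem in $s_2$, insert its solution into $\cJ$, and simplify the operator expressions that appear. The shortest such argument that we know is that of \cite{GN}. We proceed by \emph{separation}: the objective is rewritten on the whole of $\cB\times\cH$ before anything is minimized.

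\subsection{Contributions and outline}

Our contribution is a shorter, self-contained proof of the theorem of \cite{JF}. The tools are classical. The change of variables is a completion of squares, as practiced in linear estimation \cite{KSH}, and we write it along von Neumann's orthogonal decomposition for the graph of an operator \cite{vN}. The weighted quadratic form that results is the known optimal value of kernel ridge regression \cite{ZK}. The midpoint argument is the usual one for the uniqueness of the LASSO fit \cite[Lemma~1]{Tib}, on which \cite{JF} also relies.

Section~\ref{sec:setting} fixes the notation, Section~\ref{sec:main} states the theorem and explains the idea, and Section~\ref{sec:benefits} lists the steps that are saved. The entire proof is in Appendix~\ref{app:proof} and depends on none of the cited results.

\section{Setting for the Two Components}\label{sec:setting}

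\subsection{The smooth component}

Let $\cH$ be a real Hilbert space and let $\phi_1,\dots,\phi_L\in\cH$ be arbitrary. The measurement operator and its adjoint are
\[
\PhiH s=\big(\langle\phi_\ell,s\rangle_{\cH}\big)_{1\le\ell\le L},
\qquad
\PhiH^*\bm{u}=\sum_{\ell=1}^L u_\ell\phi_\ell .
\]
For $\lambda_2>0$, we set $\M:=\mathbf{I}_L+\lambda_2^{-1}\PhiH\PhiH^*$, which is the matrix $\M_{\lambda_2}$ of \cite{JF}. It is symmetric, and it is positive definite because
\begin{equation}\label{eq:M}
\langle\bm{u},\M\bm{u}\rangle=\|\bm{u}\|_2^2+\lambda_2^{-1}\|\PhiH^*\bm{u}\|_{\cH}^2
\qquad\text{for all }\bm{u}\in\R^L .
\end{equation}

\subsection{The sparse component}

In \cite{JF}, $\cB$ is the dual of a Banach space $\cA$, and the coordinates of $\PhiB$ are elements of $\cA$. No topology on $\cB$ is needed below. We therefore let $\cB$ be any real vector space and $\PhiB:\cB\to\R^L$ any linear map.

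\section{The Sparse-plus-Smooth Decoupling Theorem}\label{sec:main}

\subsection{Main theorem}

The single-component objective associated with \eqref{eq:J} is
\begin{equation}\label{eq:JM}
\cJ_{\M}(s_1):=\frac12\big\|\M^{-1/2}(\bm{y}-\PhiB s_1)\big\|_2^2+\lambda_1\cR(s_1).
\end{equation}
We denote the two solution sets by
\[
\cW:=\underset{\cB\times\cH}{\arg\min}\ \cJ ,
\qquad
\cV:=\underset{\cB}{\arg\min}\ \cJ_{\M}.
\]

\begin{theorem}[Jarret and Fageot]\label{thm:main}
Let $\cR:\cB\to\R_+$ be convex, $\bm{y}\in\R^L$ and $\lambda_1,\lambda_2>0$. All the elements $\widehat{s}_1\in\cV$ have the same measurements $\bm{w}:=\PhiB\widehat{s}_1$, and
\begin{equation}\label{eq:main}
\cW=\cV\times\{\widehat{s}_2\}
\qquad\text{with}\qquad
\widehat{s}_2:=\frac{1}{\lambda_2}\PhiH^*\M^{-1}(\bm{y}-\bm{w}).
\end{equation}
\end{theorem}

The hypotheses do not guarantee that minimizers exist. When $\cV$ is empty, \eqref{eq:main} means that $\cW$ is empty too. The proof, given in Appendix~\ref{app:proof}, covers this case.

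\begin{remark}[A misprint in the original statement]
The factor $\frac12$ in \eqref{eq:JM} is absent from the statement of \cite[Theorem~1]{JF}, although the computation in \cite[Appendix~A]{JF} ends with it. The factor is necessary. Take $L=1$, $\cB=\cH=\R$, $\PhiB=\PhiH=\mathrm{Id}$, $\cR=|\cdot|$, $\lambda_1=\lambda_2=1$ and $\bm{y}=2$, so that $\M=2$. Without the factor, one would minimize $\frac12(2-s_1)^2+|s_1|$ and obtain the pair $(1,\frac12)$, whereas $\cJ(1,\frac12)=\frac54>1=\cJ(0,1)$. The formula as printed describes the composite problem with $\lambda_1/2$ in place of $\lambda_1$.
\end{remark}

\begin{remark}[Constraints]
The proof is unchanged if $\cR$ may take the value $+\infty$, provided that it is finite somewhere. This covers convex constraints, such as the positivity imposed in the experiments of \cite{JF}.
\end{remark}

\subsection{Origin of the change of variables}

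This subsection is motivation only. Let $\bm{r}=\bm{y}-\PhiB s_1-\PhiH s_2$ be the residual. The quadratic part of $\cJ$ is half of $\|\bm{r}\|_2^2+\lambda_2\|s_2\|_{\cH}^2$, which is a squared Hilbert norm of the pair $(\bm{r},s_2)$. Changing $s_2$ while keeping $s_1$ moves this pair in a direction $(-\PhiH h,h)$. By the definition of the adjoint, these directions are orthogonal to the graph of $\lambda_2^{-1}\PhiH^*$. This suggests writing
\[
(\bm{r},s_2)=\big(\bm{u},\lambda_2^{-1}\PhiH^*\bm{u}\big)+(-\PhiH h,h).
\]
Then $\bm{y}-\PhiB s_1=\bm{r}+\PhiH s_2=\M\bm{u}$, so that $\bm{u}$ depends on $s_1$ alone. Pythagoras' theorem thus splits $\cJ$ into a function of $s_1$ and a function of $h$.

\section{Benefits of Separating the Variables}\label{sec:benefits}

The earlier proofs are already elementary. The gain is that their two main steps, solving the inner problem and simplifying its value, both disappear. Table~\ref{tab:steps} summarizes the comparison.

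\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Step & Jarret--Fageot & Grasmair--Naumova & Appendix~\ref{app:proof}\\
\midrule
Solving the problem in $s_2$ & representer theorem & normal equation & not needed\\
Inverting an operator on $\cH$ & not needed & needed & not needed\\
Identities between inverses & one, used twice & three & none\\
Uniqueness of $\bm{w}$ & quoted & not in the lemma & one inequality\\
\bottomrule
\end{tabular}
\caption{Ingredients of \cite[Appendix~A]{JF}, of \cite[Lemma~1]{GN} and of the present proof.}
\label{tab:steps}
\end{table}

\subsection{Compared to the original proof}

The proof in \cite{JF} takes the optimal $s_2$ from a Hilbert representer theorem. It evaluates the data term and the Hilbert penalty at this point in two separate computations, each with a resolvent identity, and recombines them. It then takes the uniqueness of $\bm{w}$ from an abstract representer theorem. As stated there, the two quoted results assume, respectively, linearly independent $\phi_\ell$ and a lower semicontinuous $\cR$. The theorem assumes neither, so the reader must also check that these hypotheses can be dropped.

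In Appendix~\ref{app:proof}, the single identity \eqref{eq:split} replaces the Hilbert representer theorem and both computations. The Tikhonov formula is not assumed: it comes out of \eqref{eq:split} as the case $\cB=\{0\}$. Linear independence and semicontinuity never arise.

\subsection{Compared to the finite-dimensional proof}

Grasmair and Naumova \cite{GN} treat $\PhiB=\PhiH=A$, a matrix. They solve the normal equation with $(\lambda_2\mathbf{I}+A^*A)^{-1}$ and use that equation again to simplify the objective. They then pass from $A^*A$ to $AA^*$ through the resolvent, Woodbury and push-through identities. Their argument can be extended to Theorem~\ref{thm:main}, at the cost of inverting $\lambda_2\mathrm{Id}+\PhiH^*\PhiH$ on $\cH$, converting their expression for $s_2$ into \eqref{eq:main}, and adding the uniqueness of $\bm{w}$. In our proof, an inverse serves only to define the vector $\bm{u}\in\R^L$, and the computation itself contains none.

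\section{Conclusion}

The decoupling found by Jarret and Fageot holds for the objective itself, at every point and whether or not minimizers exist. Its cause is the cancellation of two cross terms, which is the definition of the adjoint. Convexity of the sparse penalty enters only afterwards, to show that all solutions have the same smooth component.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

For $(s_1,s_2)\in\cB\times\cH$, set
\[
\bm{u}=\bm{u}(s_1):=\M^{-1}(\bm{y}-\PhiB s_1),
\qquad
h:=s_2-\lambda_2^{-1}\PhiH^*\bm{u}.
\]
The map $(s_1,s_2)\mapsto(s_1,h)$ is a bijection of $\cB\times\cH$. In these variables, \eqref{eq:JM} reads $\cJ_{\M}(s_1)=\frac12\langle\bm{u},\M\bm{u}\rangle+\lambda_1\cR(s_1)$, and the definition of $\M$ gives
\[
\bm{y}-\PhiB s_1-\PhiH s_2=\M\bm{u}-\PhiH s_2=\bm{u}-\PhiH h .
\]
Hence
\begin{align}
\cJ(s_1,s_2)
&=\frac12\|\bm{u}-\PhiH h\|_2^2+\frac{\lambda_2}{2}\big\|\lambda_2^{-1}\PhiH^*\bm{u}+h\big\|_{\cH}^2+\lambda_1\cR(s_1)\nonumber\\
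&=\cJ_{\M}(s_1)+\Big(\frac12\|\PhiH h\|_2^2+\frac{\lambda_2}{2}\|h\|_{\cH}^2\Big),\label{eq:split}
\end{align}
because the cross terms $-\langle\bm{u},\PhiH h\rangle$ and $\langle\PhiH^*\bm{u},h\rangle_{\cH}$ cancel, and the terms in $\bm{u}$ alone add up to $\frac12\langle\bm{u},\M\bm{u}\rangle$ by \eqref{eq:M}. The bracket depends only on $h$, vanishes at $h=0$ and is positive elsewhere. Therefore $(s_1,s_2)\in\cW$ if and only if $s_1\in\cV$ and $h=0$, that is,
\begin{equation}\label{eq:graph}
\cW=\big\{\big(s_1,\lambda_2^{-1}\PhiH^*\bm{u}(s_1)\big):s_1\in\cV\big\}.
\end{equation}

Now let $s,s'\in\cV$ and $\bm{d}:=\bm{u}(s)-\bm{u}(s')$. Since $\bm{u}(\cdot)$ is affine and $\cR$ is convex, the parallelogram law gives
\[
\min\cJ_{\M}
\le\cJ_{\M}\Big(\frac{s+s'}{2}\Big)
\le\frac{\cJ_{\M}(s)+\cJ_{\M}(s')}{2}-\frac18\langle\bm{d},\M\bm{d}\rangle
=\min\cJ_{\M}-\frac18\langle\bm{d},\M\bm{d}\rangle ,
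\]
so $\bm{d}=\bm{0}$ by \eqref{eq:M}. Thus $\bm{u}$ is constant on $\cV$, and so is $\bm{w}=\bm{y}-\M\bm{u}$. With $\bm{u}=\M^{-1}(\bm{y}-\bm{w})$, equation \eqref{eq:graph} becomes \eqref{eq:main}. \qed

\end{document}
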